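# CONVERGENCE RATES IN HORIZON AND LAG FOR CONSTRAINED RECEDING HORIZON CONTROL UNDER A GROWTH CONDITION ON THE COST-TO-GO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the receding horizon strategy with horizon length $N$ and lag $L$ for time-varying linear-quadratic tracking with uniformly positive definite weights and polyhedral constraints. Xu and Anitescu proved exponential convergence to the full-horizon solution for large enough lags, under rank and controllability conditions on the active sets of a continuum of auxiliary problems. We use instead a condition at the optimal trajectory alone. The adjoint variables are bounded and, at times with bounded gaps, the cost-to-go exceeds its linearization by $O(\|e\|^p)$ for small state perturbations $e$, where $1\le p\le2$. Once $N-L$ exceeds a constant, the strategy is feasible for every lag. Its error, uniformly in time, is exponentially small in $N-L$ if $p=2$. If $p<2$, the error is $O(\tau^{-p/(4-2p)})$ with $\tau=(N-L)^{p/2}\min\{L,N-L\}^{1-p/2}$, and a time-varying system with two states attains this order. For $p=1$ the worst-case error therefore has order $N^{-1/4}$ with lag one and $N^{-1/2}$ with lag $N/2$, so frequent replanning can be harmful. We also show that, for large $N-L$, the lag restriction can be dropped under the original hypotheses.

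**Key words.** constrained optimal control, receding horizon control, cost-to-go, nervousness

**AMS subject classifications.** 49N10, 49N35, 93B45

## 1. Introduction.

Receding horizon control (RHC) replaces a long optimal control problem by a sequence of short ones. In the lag $L$ version, the controller solves a problem on $N$ time points, applies the first $L$ controls, and then plans again. A basic question is how the distance to the full-horizon solution depends on $N$ and $L$.

Xu and Anitescu [16, Theorem 3.11] bound this distance by $C\rho_0^{N-L}$, with $\rho_0<1$, for constrained linear-quadratic tracking. Their theorem requires $Z_1\rho_0^L<1$ for a sensitivity constant $Z_1$, which may exclude $L=1$. It also requires the active constraints to have full rank and to leave the system controllable, along homotopies that start at the RHC iterates. They ask whether a smaller lag can really perform worse, a phenomenon called nervousness in inventory management [14].

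Later work extended the sensitivity approach to nonlinear and graph-structured problems [10, 11, 12, 15]. Lin et al. treat $L=1$, first without constraints [7] and then with constraints [6]. The constrained result of [6] rests on the local theory of [15], which assumes linear independence of the active constraints, and it uses a terminal target close to the optimal trajectory. Dissipativity arguments give exponential turnpike estimates and practical stability near a steady state [1, 5], and qualitative convergence for time-varying systems [4]. Benefits of longer lags are known for suboptimality estimates in stabilization [3] and for periodic operation [9]. To our knowledge, none of these works determines the order of the trajectory error jointly in $N$ and $L$ when the active constraints destroy controllability.

In this work we determine that order for the problem of [16],

$$\min\quad \sum_{k=n_1}^{n_2-1}\ell_k(x_k,u_k)+\tfrac12(x_{n_2}-d_{n_2})^TQ_{n_2}(x_{n_2}-d_{n_2})\tag{1.1a}$$

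$$\text{s.t.}\quad x_{k+1}=A_kx_k+B_ku_k,\qquad n_1\le k<n_2,\qquad x_{n_1}=x^0,\tag{1.1b}$$

$$P_{k+1}x_{k+1}+C_ku_k\ge q_k,\qquad n_1\le k<n_2,\tag{1.1c}$$

where $\ell_k(x,u)=\frac12(x-d_k)^TQ_k(x-d_k)+\frac12u^TR_ku$ and the weights are uniformly positive definite. We assume bounded adjoints and a growth bound of order $p\in[1,2]$ for the cost-to-go at the optimal trajectory (Assumption 2.4). We make no rank assumption and no assumption on the iterates. With

$$K=N-L,\qquad \tau=K^{p/2}\min\{K,L\}^{1-p/2},\tag{1.2}$$

Theorem 3.3 shows that, for every lag and all large $K$, the strategy is feasible and has error $O(\rho^K)$ if $p=2$ and $O(\tau^{-p/(4-2p)})$ if $p<2$. Theorem 4.1 gives a matching lower bound for $p<2$. Thus nervousness does occur in this class, and it changes the order of convergence.

The hypotheses of [16] at the optimal solution imply our condition with $p=2$ when the inactive constraints have a uniform slack. Because [16] does not assume such a slack, we separately remove the lag restriction under its own hypotheses, again for large $K$ (Theorem 3.4).

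We borrow three ideas. Rotating the cost by the optimal adjoints comes from turnpike theory and economic predictive control [2, 8]. The monotonicity of the product of state and costate differences is classical [13]. Comparing each plan with the best continuation from the same state follows [6]. The main steps added here are a monotone quantity built from the convex conjugate of the cost-to-go, which needs no reachability assumption, and the construction for the lower bound.

Section 2 introduces the growth condition and gives sufficient conditions for it. Section 3 proves the upper bounds. Section 4 proves the lower bound and treats the production model of [16]. Proofs that rely on the estimates of [16] are in the Appendix.

## 2. Cost-to-go of the path-constrained problem.

All vector norms are Euclidean. Constants never depend on $n_1$, $n_2$, $N$, or $L$.

ASSUMPTION 2.1. *Problem (1.1) is feasible, and $Q_k\succeq\alpha I$, $R_k\succeq\alpha I$ for all $k$ and some $\alpha>0$.*

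### 2.1. Rotated problem.

Write the slack in (1.1c) as $h_k(x,u)=P_{k+1}(A_kx+B_ku)+C_ku-q_k$. A trajectory is *admissible* if it obeys the dynamics and $h_k\ge0$. Let $\mathcal P_{a,b}(x)$ be problem (1.1) posed on $[a,b]$ with initial state $x$. Let $V_k(x)\in[0,\infty]$ be the optimal value of $\mathcal P_{k,n_2}(x)$.

Each $\mathcal P_{a,b}(x)$ is a strictly convex quadratic program. An admissible trajectory solves it if and only if there are costates $\mu_a,\dots,\mu_b$ and multipliers $\eta_k\ge0$ such that $\eta_k^Th_k(x_k,u_k)=0$, $\mu_b=Q_b(x_b-d_b)$, and $(x_k,u_k)$ is a stationary point of

$$\ell_k(x,u)+\mu_{k+1}^T(A_kx+B_ku)-\mu_k^Tx-\eta_k^Th_k(x,u),\qquad a\le k<b.\tag{2.1}$$

Let $(x^*,u^*)$ solve (1.1), and fix corresponding $\mu^*$ and $\eta^*$. The *deviation* of a trajectory is its difference from $(x^*,u^*)$.

DEFINITION 2.2. *Set*

$$g_k=\mu_k^*-Q_k(x_k^*-d_k),\qquad W_k(e)=V_k(x_k^*+e)-V_k(x_k^*)-\mu_k^{*T}e.$$

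*If $h_k(x_k^*+e,u_k^*+v)\ge0$, set*

$$c_k(e,v)=\tfrac12e^TQ_ke+\tfrac12v^TR_kv+\eta_k^{*T}h_k(x_k^*+e,u_k^*+v),\tag{2.2}$$

*and otherwise set $c_k(e,v)=+\infty$.*

The vector $g_k$ is the marginal future cost that a horizon ending at $k$ ignores. Note that $g_{n_2}=0$.

LEMMA 2.3. *Let Assumption 2.1 hold.*

*(a) The function $W_k$ is convex, $W_k(0)=0$, and $W_k(e)\ge\frac12e^TQ_ke$, with equality for $k=n_2$. Moreover,*

$$W_k(e)=\min_v\ \{c_k(e,v)+W_{k+1}(A_ke+B_kv)\},\qquad k<n_2.\tag{2.3}$$

*(b) Let $(y_k,w_k)$ be the deviation of the solution of some $\mathcal P_{a,b}(x)$, and let $\pi_k=\mu_k-\mu_k^*$. Then $\pi_b=Q_by_b-g_b$. For $a\le k<b$ and all $(e,v)$,*

$$\pi_k^T(e-y_k)+c_k(y_k,w_k)+\tfrac\alpha2\|e-y_k\|^2\le\pi_{k+1}^T(A_ke+B_kv-y_{k+1})+c_k(e,v).\tag{2.4}$$

*Proof.* Expanding the quadratic function (2.1) for problem (1.1) at its stationary point gives, wherever $c_k$ is finite,

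$$c_k(e,v)=\ell_k(x_k^*+e,u_k^*+v)-\ell_k(x_k^*,u_k^*)+\mu_{k+1}^{*T}(A_ke+B_kv)-\mu_k^{*T}e.\tag{2.5}$$

Hence (2.3) is the Bellman equation for $V_k$. The formula for $W_{n_2}$ follows from $g_{n_2}=0$. The lower bound follows from (2.2) by backward induction, and $W_k$ inherits convexity from $V_k$.

For (b), the formula for $\pi_b$ is the terminal condition. By (2.1), (2.5), and complementarity, $(y_k,w_k)$ minimizes the $\alpha$-strongly convex function $c_k(e,v)+\pi_{k+1}^T(A_ke+B_kv)-\pi_k^Te$. This gives (2.4). ∎

### 2.2. Growth condition.

The following is our main hypothesis.

ASSUMPTION 2.4. *There are $p\in[1,2]$, constants $C_g,\beta,\delta>0$, and an integer $t\ge1$ such that*

*(a) $\|g_k\|\le C_g$ for $n_1<k\le n_2$;*

*(b) some set $\mathcal G\subset\{n_1,\dots,n_2-1\}$ contains at least one of any $t$ consecutive integers in that range, and*

$$W_k(e)\le\beta\|e\|^p\qquad\text{for }k\in\mathcal G,\ \|e\|\le\delta.$$

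At times outside $\mathcal G$, arbitrarily small perturbations of $x_k^*$ may be infeasible.

We say that the *data are bounded* if $A_k,B_k,Q_k,R_k,P_k,C_k,q_k,d_k$, and $x^0$ are uniformly bounded. The next result shows that $p=1$ follows from controllability of the inequality-constrained system, whatever the active set.

PROPOSITION 2.5. *Let Assumption 2.1 hold, and let the data be bounded.*

*(a) Let $x^*$ and $u^*$ be uniformly bounded, and fix $\delta>0$ and $t_0\ge1$. Suppose that for every $k<n_2$ and $\|e\|\le\delta$ there is an admissible trajectory on $[k,k']$, $k'=\min\{k+t_0,n_2\}$, that starts at $x_k^*+e$, has uniformly bounded controls, and ends at $x_{k'}^*$ unless $k'=n_2$. Then Assumption 2.4 holds with $p=t=1$.*

*(b) Suppose that for every $k\in\mathcal G$ and $\|e\|\le\delta$ there is an admissible trajectory on $[k,n_2]$ that starts at $x_k^*+e$, keeps active all constraints with positive multiplier in $\eta^*$, and has squared deviations summing to at most $C\|e\|^2$. Then the bound in Assumption 2.4(b) holds with $p=2$.*

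*Proof.* (a) Following the given trajectory and then $x^*$ shows that $V_k(x_k^*+e)-V_k(x_k^*)\le C'$ for $\|e\|\le\delta$ and some constant $C'$. Since $W_k\ge0$, we obtain $\|\mu_k^*\|\le C'/\delta$, which bounds $g_k$. Thus $W_k\le2C'$ on the ball. Convexity and $W_k(0)=0$ give $W_k(e)\le2C'\|e\|/\delta$.

(b) The last term of (2.2) vanishes along the given trajectory. The claim follows by iterating (2.3). ∎

We next recall the setting of [16]. An index set selects some rows of each $h_k$. Its *equality-constrained problem* imposes these rows as equations, with linear parts $E_kx_k+H_ku_k$, and drops the other rows.

DEFINITION 2.6. *Fix $\lambda_H,\lambda_C>0$ and an integer $t_c$. An index set is regular if $H_kH_k^T\succeq\lambda_HI$ for all $k$ and all $t_c$-step controllability Gramians of the pair*

$$(A_k-B_kS_kE_k,\ B_k-B_kS_kH_k),\qquad S_k=R_k^{-1}H_k^T(H_kR_k^{-1}H_k^T)^{-1},$$

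*are at least $\lambda_CI$.*

These are the properties UDB and UCC of [16]. The next statement collects Lemmas 2.8, 2.16, and 2.19 and Propositions 2.14 and 2.17 of that paper. Our $\mu_k$ is the multiplier $\lambda_{k-1}$ of its equality-constrained problem.

LEMMA 2.7 ([16]). *Let Assumption 2.1 hold, and let the data be bounded. There are $Z\ge1$ and $\rho_0\in(0,1)$ such that the following holds for every regular index set on an interval $[a,b]$ with $b-a>t_c$. The primal-dual solution of the equality-constrained problem is affine in $(x_a,d_b)$. The Jacobians of $x_k$, $u_k$, and (for $k>a$) $\mu_k$ have norm at most $Z\rho_0^{k-a}$ with respect to $x_a$ and at most $Z\rho_0^{b-k}$ with respect to $d_b$. If $x_a$ and $d_b$ obey the data bound, then $\|x_k\|,\|\mu_k\|\le Z$ for $a<k\le b$.*

COROLLARY 2.8. *Let Assumption 2.1 hold, and let the data be bounded. If the active set at the solution of (1.1) is regular and the inactive constraints have slack at least a fixed positive constant, then Assumption 2.4 holds with $p=2$.*

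*Proof.* See Appendix A.1. ∎

## 3. Convergence of the lag L strategy.

Let $1\le L<N\le n_2-n_1+1$ and $i_*=\lfloor(n_2-n_1-N+1)/L\rfloor$. The strategy is that of [16].

DEFINITION 3.1. *For $0\le i\le i_*$, horizon $i$ is $[a_i,b_i]$, where $a_i=n_1+iL$, $b_i=a_i+N-1$ for $i<i_*$, and $b_{i_*}=n_2$. Starting from $\widetilde x_{n_1}=x^0$, the strategy solves $\mathcal P_{a_i,b_i}(\widetilde x_{a_i})$ and applies its first $L$ controls. On the last horizon it applies all of them. The error of the resulting trajectory $(\widetilde x,\widetilde u)$ is*

$$\mathcal E(N,L)=\max\Big\{\max_k\|\widetilde x_k-x_k^*\|,\ \max_k\|\widetilde u_k-u_k^*\|\Big\}.$$

Consider one horizon $[a,b]$ whose solution has deviation $(y_k,w_k)$. If $W_a(y_a)<\infty$, define the *loss* up to time $k$ by

$$D_k=\sum_{j=a}^{k-1}c_j(y_j,w_j)+W_k(y_k)-W_a(y_a).$$

By (2.3), $D_k\in[0,\infty]$ is nondecreasing in $k$. Set

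$$M=\frac{C_g^2}{2\alpha},\qquad \rho=2^{-\alpha/(400\beta t)}.$$

PROPOSITION 3.2. *Under Assumptions 2.1 and 2.4 there are $C_1$ and $K_1$, depending only on $\alpha,\beta,\delta,t,C_g,p$, with the following property. Let $n_1\le a$, $b=a+N-1\le n_2$, $K\ge K_1$, and $W_a(y_a)\le M/3$. Then $\mathcal P_{a,b}(x_a^*+y_a)$ is feasible, and*

$$D_{a+L}\le\Delta:=\begin{cases}C_1\rho^{2K},&p=2,\\ C_1K^{-p/(2-p)},&p<2.\end{cases}$$

*Proof.* Since $W_a(y_a)<\infty$, problem $\mathcal P_{a,n_2}(x_a^*+y_a)$ has a solution, whose state deviation we call $z_k$. Its restriction to $[a,b]$ is admissible, which proves feasibility. Let $\pi_k$ be as in Lemma 2.3(b), and write $D=D_{a+L}$.

*Step 1: a monotone quantity.* For $a\le k\le b$, define

$$\Psi_k=\max_e\ \{\pi_k^T(e-y_k)-2W_k(e)\},\qquad F_k=\Psi_k-W_k(z_k).$$

The maximum is attained at some $\hat e_k$. Indeed, written jointly in $e$ and the subsequent controls, it is a feasible, strictly concave quadratic program.

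For $k<b$, let $\hat v$ attain (2.3) at $\hat e_k$, and put $e^+=A_k\hat e_k+B_k\hat v$. By (2.4),

$$\begin{aligned}\Psi_k&=\pi_k^T(\hat e_k-y_k)-2c_k(\hat e_k,\hat v)-2W_{k+1}(e^+)\\&\le\pi_{k+1}^T(e^+-y_{k+1})-2W_{k+1}(e^+)-c_k(\hat e_k,\hat v)-c_k(y_k,w_k)\\&\le\Psi_{k+1}-\tfrac\alpha2\big(\|\hat e_k\|^2+\|y_k\|^2\big).\end{aligned}$$

Also $W_k(z_k)-W_{k+1}(z_{k+1})\ge\frac\alpha2\|z_k\|^2$. Hence

$$F_{k+1}-F_k\ge\tfrac\alpha2r_k^2,\qquad r_k:=\max\{\|y_k\|,\|\hat e_k\|,\|z_k\|\}.\tag{3.1}$$

Testing with $e=y_a=z_a$ gives $F_a\ge-3W_a(y_a)\ge-M$. At the other end, $W_b(e)\ge\frac12e^TQ_be$ and $\pi_b=Q_by_b-g_b$ give

$$F_b\le\tfrac12\pi_b^TQ_b^{-1}\pi_b-\pi_b^Ty_b=\tfrac12g_b^TQ_b^{-1}g_b-\tfrac12y_b^TQ_by_b\le M.$$

Thus $F_k$ is nondecreasing with values in $[-M,M]$.

*Step 2: a bound at the times in $\mathcal G$.* Sum (2.4) from $a$ to $k-1$, taking for $(e,v)$ the deviations of the trajectory $z$. Since $z_a=y_a$,

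$$\sum_{j=a}^{k-1}c_j(y_j,w_j)\le\pi_k^T(z_k-y_k)+W_a(y_a)-W_k(z_k).$$

By definition, $\pi_k^T(z_k-y_k)\le\Psi_k+2W_k(z_k)$. Therefore

$$D_k\le\Psi_k+W_k(z_k)+W_k(y_k).\tag{3.2}$$

Now let $k\in\mathcal G$, $a+L\le k<b$, and $3r_k\le\delta$. Testing $\Psi_k$ with $e=2\hat e_k-y_k$ and using $\pi_k^T(\hat e_k-y_k)\ge\Psi_k$ gives

$$\Psi_k\ge2\Psi_k-2W_k(2\hat e_k-y_k).$$

Hence $\Psi_k\le2\beta(3r_k)^p\le18\beta r_k^p$. Testing with $e=y_k$ gives $\Psi_k\ge-2\beta r_k^p$. With (3.2) and $D\le D_k$, we obtain

$$\max\{|F_k|,D\}\le20\beta r_k^p.\tag{3.3}$$

*Step 3: counting.* The range $a+L\le k<b$ has $K-1$ elements. By (3.1), at most $36M/(\alpha\delta^2)$ of them have $3r_k>\delta$. So the number $\nu$ of indices covered by Step 2 satisfies

$$\nu\ge K/t-1-36M/(\alpha\delta^2).\tag{3.4}$$

We may assume $D>0$. Put $\bar D=\min\{D/M,1\}$ and $s_k=\max\{|F_k|/M,\bar D\}\in[\bar D,1]$. For these $\nu$ indices, (3.1) and (3.3) give

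$$\frac{F_{k+1}-F_k}{M}\ge\gamma s_k^{2/p},\qquad\gamma=\min\Big\{1,\ \frac{\alpha}{2M}\Big(\frac M{20\beta}\Big)^{2/p}\Big\}.$$

Fix $j\ge0$ with $2^j\bar D\le1$, and consider those indices for which $2^j\bar D\le s_k<2^{j+1}\bar D$. Their values $F_k/M$ lie in an interval of length $4\cdot2^j\bar D$ and are at least $\gamma(2^j\bar D)^{2/p}$ apart. Their number is therefore at most

$$1+\frac4\gamma(2^j\bar D)^{1-2/p}\le\frac5\gamma(2^j\bar D)^{1-2/p}.$$

Summing over $j$,

$$\nu\le\frac5\gamma\Big(1+\log_2\frac1{\bar D}\Big)\quad(p=2),\qquad\nu\le\frac{5\,\bar D^{1-2/p}}{\gamma(1-2^{1-2/p})}\quad(p<2).$$

If $p=2$, Lemma 2.3(a) and Assumption 2.4(b) force $\alpha\le2\beta$, so $\gamma=\alpha/(40\beta)$. With (3.4), we get $\bar D\le C\rho^{2K}$ for $p=2$, and $\bar D\le CK^{-p/(2-p)}$ for $p<2$ and large $K$. For large $K$ these bounds are less than one, and then $D=M\bar D$. ∎

The loss $\Delta$ is incurred once every $L$ steps. The main theorem balances this accumulation against the decrease of $W_k$.

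THEOREM 3.3. *Under Assumptions 2.1 and 2.4 there are $C$ and $K_0$, depending only on $\alpha,\beta,\delta,t,C_g,p$, such that for every $L\ge1$ and $N\ge L+K_0$ all horizon problems are feasible and*

$$\mathcal E(N,L)\le\begin{cases}C\rho^{N-L},&p=2,\\ C\tau^{-p/(4-2p)},&1\le p<2,\end{cases}$$

*where $\tau$ is given by (1.2).*

*Proof.* Let $(e_k,v_k)$ be the deviation of $(\widetilde x_k,\widetilde u_k)$. Put

$$r=\Big(\frac{2t\Delta}{\alpha L}\Big)^{1/2},\qquad\omega=\beta r^p.$$

Choose $K_0\ge K_1$ so that, for all $K\ge K_0$ and $L\ge1$, we have $r\le\delta$ and $\omega+(t+2)\Delta\le M/3$. We prove by induction over the horizons that

$$W_k(e_k)\le\omega+(t+2)\Delta.\tag{3.5}$$

This holds at $k=n_1$, where $e_{n_1}=0$. Suppose it holds up to time $a_i$. Then horizons $0,\dots,i$ start with $W\le M/3$, so they are feasible. The one-step losses

$$c_l(e_l,v_l)+W_{l+1}(e_{l+1})-W_l(e_l)\ge0$$

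sum to at most $\Delta$ over the applied steps of each of these horizons. This is Proposition 3.2, except on the last horizon, where the losses vanish by optimality.

Let $k$ be a time reached by the controls applied on horizon $i$. Let $j\le k$ be the last time with $W_j(e_j)\le\omega$. If $j=k$, there is nothing to prove. Otherwise, the steps $j,\dots,k-1$ belong to at most $(k-j)/L+2$ horizons.

At least $(k-j)/t-1$ elements $l$ of $\mathcal G$ satisfy $j<l<k$. At each of them $W_l(e_l)>\beta r^p$, which forces $\|e_l\|>r$. Hence $c_l(e_l,v_l)\ge\frac\alpha2r^2=t\Delta/L$. Summing the one-step losses from $j$ to $k-1$,

$$W_k(e_k)\le\omega+\Big(\frac{k-j}L+2\Big)\Delta-\Big(\frac{k-j}t-1\Big)\frac{t\Delta}L\le\omega+(t+2)\Delta.$$

This completes the induction.

Each one-step loss is at most $\Delta$, so for $k<n_2$,

$$\tfrac\alpha2\big(\|e_k\|^2+\|v_k\|^2\big)\le c_k(e_k,v_k)\le W_k(e_k)+\Delta.$$

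Also $\frac\alpha2\|e_{n_2}\|^2\le W_{n_2}(e_{n_2})$. Hence

$$\mathcal E(N,L)^2\le C'\big(\Delta+(\Delta/L)^{p/2}\big).$$

For $p=2$ this is the claim. For $p<2$, the two terms are constant multiples of $K^{-p/(2-p)}$ and $(K^{p/2}L^{1-p/2})^{-p/(2-p)}$. The claim follows because $\tau=\min\{K,K^{p/2}L^{1-p/2}\}$. ∎

By Corollary 2.8, a uniform slack thus makes the homotopy hypotheses of [16] unnecessary. The next theorem keeps those hypotheses and needs no slack. Its assumptions follow from Assumptions 2.1, 2.18, 2.20, 3.6, and 3.10 of [16], which are the ones used to prove Theorem 3.11 there.

THEOREM 3.4. *Let Assumption 2.1 hold, let the data be bounded, and let the active set at the solution of (1.1) be regular. There are $C$ and $K_0$ such that the following holds for every $L\ge1$ and $N\ge L+K_0$. Suppose that each horizon problem is feasible and has a regular active set whenever its initial state and terminal reference lie on the segment joining*

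$$(\widetilde x_{a_i},\ d_{b_i})\quad\text{and}\quad(x^*_{a_i},\ d_{b_i}-Q_{b_i}^{-1}g_{b_i}).$$

*Then $\mathcal E(N,L)\le C\rho_0^{N-L}$, where $\rho_0$ is the rate of [16] from Lemma 2.7.*

*Proof.* See Appendix A.2. ∎

## 4. Sharpness and an application.

### 4.1. A matching lower bound.

We show that for $p<2$ neither the exponent nor the dependence on $L$ in Theorem 3.3 can be improved.

THEOREM 4.1. *Let $1\le p<2$, $L\ge1$, and $N\ge L+4$. There is a problem (1.1) with two states, four controls, identity weights, data bounded by an absolute constant, and no constraints other than lower bounds on the controls, such that Assumptions 2.1 and 2.4 hold with $\alpha=\delta=t=1$, $C_g=6$, $\beta=88$, and*

$$\mathcal E(N,L)\ge\tfrac14\,\tau^{-p/(4-2p)}.$$

In the construction, successive horizons move the first state alternately up and down. The moves cancel in that state but add up in the second. A short unstable phase then magnifies their sum.

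*Proof. Step 1: form of the problem.* Let $u=(u^+,u^-)\in\mathbb R^2\times\mathbb R^2$ and $B_k=[G_k,\,-G_k]$. Impose $u_k^\pm\ge f_k$, where $f_k\ge0$. For given $v=u^+-u^-$, the least feasible value of $\frac12\|u\|^2$ is $\|f_k\|^2+f_k^T|v|+\frac12\|v\|^2$, with $|v|$ taken componentwise. So the problem is equivalent to one with dynamics $x_{k+1}=A_kx_k+G_kv_k$ and control cost $f_k^T|v_k|+\frac12\|v_k\|^2$.

On $[a,b]$, define

$$\mu_b=x_b-d_b,\qquad\mu_k=x_k-d_k+A_k^T\mu_{k+1},\qquad\sigma_k=G_k^T\mu_{k+1}.$$

A trajectory with all $v_k\ge0$ is optimal if, componentwise,

$$|\sigma_k|\le f_k\ \text{ where }v_k=0,\qquad\sigma_k=-(f_k+v_k)\ \text{ where }v_k>0.\tag{4.1}$$

We mark the two components of a vector by one and two primes.

*Step 2: the data.* Put

$$\zeta=\frac1{2-p},\quad\epsilon=K^{-\zeta},\quad\phi'=K^{1-\zeta},\quad\phi''=\tau^{1-\zeta},\quad\kappa=\frac{\phi'}{\phi''},$$

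$$m=\Big\lceil\frac\tau{2L}\Big\rceil,\qquad T_1=(m-1)L+1,\qquad T_2=T_1+\lfloor\log_4\tau\rfloor.$$

Since $1\le\tau\le K$ and $K\ge4$, we have $\phi'\le\phi''\le1$, $T_1-1<\tau/2$, and $T_2\le K$. With $\bar L=\min\{K,L\}$, we have $\tau/(2\bar L)\le m\le\tau/\bar L$. The identity $\tau^{2\zeta}=K^{2\zeta-1}\bar L$ gives $\kappa\epsilon=\bar L\tau^{-\zeta-1}$. Hence

$$\tfrac12\tau^{-\zeta}\le m\kappa\epsilon\le\tau^{-\zeta}.\tag{4.2}$$

Take $n_1=1-L$, $x^0=0$, and $n_2\ge2K$ so large that $i_*\ge m$. For $i<m$, horizon $i$ is then $[(i-1)L+1,\ iL+K]$, and $b_i<3K/2$. The remaining data are as follows.

- $A_k=\operatorname{diag}(a_k',a_k'')$. Here $a_k'=1$ for $1\le k<2K$, while $a_k''=1$ for $1\le k<T_1$ and $a_k''=2$ for $T_1\le k<T_2$. All other values are zero.
- $f_k''=2\phi''$ for all $k$. We take $G_k=I$ and $f_k'=12\phi'$, except at the times $jL$, $0\le j<m$, where
$$G_{jL}=\begin{bmatrix}(-1)^j&0\\\kappa&1\end{bmatrix},\qquad f'_{jL}=\phi'\Big(2+\frac{3jL}\tau\Big)\le\tfrac72\phi'.$$
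- $d''_{T_1}=2\phi''$, and $d_k''=0$ otherwise.
- $d_k'=\theta_k-\theta_{k-1}$, where $\theta_k=0$ except at $k=b_0,\dots,b_{m-1}$. Those values are chosen in Step 3.

Let $\Gamma_{n_2}=1$ and $\Gamma_k=1+(a_k'')^2\Gamma_{k+1}$. Then $\Gamma_{T_1}\le\frac43\tau$ and $\Gamma_k\le2\tau$ for all $k$.

*Step 3: the first $m$ horizons.* We claim that the solution on horizon $i<m$ has $v'_{iL}=\epsilon$ and all other controls zero. Suppose the earlier horizons have behaved in this way, and consider this candidate. Its first state always lies in $\{0,\epsilon\}$ and is constant after time $iL$. Its second state is nonnegative and nondecreasing up to $T_1$, where it equals $(i+1)\kappa\epsilon\le\tau^{-\zeta}$.

For times $k$ in the horizon,

$$\begin{aligned}\mu_k''&=\sum_{l=k}^{T_1-1}x_l''+\Gamma_{T_1}x''_{T_1}-2\phi''\in[-2\phi'',0],&&1\le k\le T_1,\\\mu_k''&=\Gamma_kx_k''\in[0,\Gamma_{T_1}x''_{T_1}]\subset[0,2\phi''],&&k>T_1,\end{aligned}\tag{4.3}$$

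$$\mu_k'=\sum_{l=k}^{b_i}x_l'-\theta_{b_i}+\theta_{k-1},\qquad k\ge1,\tag{4.4}$$

and $\mu_k=0$ for $k\le0$. Since $\sigma_k''=\mu''_{k+1}$, condition (4.1) holds for the second component.

For the first component, $\sigma'_{jL}=(-1)^j\mu'_{jL+1}+\kappa\mu''_{jL+1}$. We have $\theta_{k-1}=0$ for $k\le T_1$, so $\mu'_{iL+1}=Kx'_{iL+1}-\theta_{b_i}$. Define $\theta_{b_i}$ by the equation

$$\sigma'_{iL}=-(f'_{iL}+\epsilon),$$

which is (4.1) at time $iL$ and involves no other $\theta_k$. Because $-f'_{iL}\le-2\phi'\le\kappa\mu''_{iL+1}\le0$, this equation gives

$$|\mu'_{iL+1}|+\kappa|\mu''_{iL+1}|=f'_{iL}+\epsilon\le4\phi'.$$

In particular, $|\theta_{b_i}|\le K\epsilon+4\phi'=5\phi'$.

Let $i<j<m$. Between times $iL+1$ and $jL+1$, the quantity $\mu'$ changes by at most $\epsilon\le\phi'/\tau$ per step, and $\kappa\mu''$ changes by at most $\kappa\tau^{-\zeta}=\phi'/\tau$ per step. Therefore

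$$|\sigma'_{jL}|\le f'_{iL}+\epsilon+2(j-i)L\phi'/\tau\le f'_{jL}.$$

At all remaining times, (4.4) gives $|\sigma_k'|\le2K\epsilon+10\phi'=12\phi'$. Thus (4.1) holds and the claim follows.

*Step 4: the error.* Horizons $i\ge m$ start at or after $T_1$. There $G_k=I$, so the two components decouple. By (4.3), $v''=0$ remains optimal on each of these horizons. Using (4.2),

$$\widetilde x''_{T_2}=2^{T_2-T_1}m\kappa\epsilon\ge\tfrac14\tau^{1/2-\zeta}=\tfrac14\tau^{-p/(4-2p)}.$$

On the full interval, the trajectory $x=0$, $v=0$ has $\mu_k'=\theta_{k-1}$. It has $\mu_k''=-2\phi''$ for $1\le k\le T_1$ and $\mu_k''=0$ otherwise. Thus $|\sigma'_{jL}|=2\phi'$, $|\sigma_k'|\le5\phi'$ at other times, and $|\sigma_k''|\le2\phi''$. Condition (4.1) holds, so $x^*=0$, which proves the lower bound.

*Step 5: Assumption 2.4.* We have $\|g_k\|=\|A_k^T\mu^*_{k+1}\|\le\sqrt{29}<6$ for $k<n_2$. By (2.5) and $|\sigma_k^*|\le f_k$, applying $v$ at the state $e$ has rotated cost at most $\frac12\|e\|^2+\frac12\|v\|^2+2f_k^T|v|$.

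We may either apply $v=0$ from time $k$ onward or reach the origin at once with $v=-G_k^{-1}A_ke$. These two choices give

$$W_k(s,0)\le\min\{Ks^2,\ \tfrac32s^2+28K^{1-\zeta}|s|\},\qquad W_k(0,s)\le\min\{\tau s^2,\ \tfrac52s^2+8\tau^{1-\zeta}|s|\}.$$

For any $n\ge1$, we have $ns^2\le|s|^p$ if $|s|\le n^{-\zeta}$, and $n^{1-\zeta}|s|\le|s|^p$ otherwise. For $|s|\le2$ we also have $s^2\le2|s|^p$, so $W_k(s,0)\le31|s|^p$ and $W_k(0,s)\le13|s|^p$. By convexity, for $\|e\|\le1$,

$$W_k(e)\le\tfrac12W_k(2e',0)+\tfrac12W_k(0,2e'')\le88\|e\|^p.\qquad∎$$

In this example every index set satisfies the rank condition of Definition 2.6, and $(A_k,B_k)$ is controllable in one step. The slow rate arises because the active constraints remove that controllability. The example depends on $N$ and $L$, but this dependence can be removed.

COROLLARY 4.2. *For each $1\le p<2$ there are one infinite sequence of bounded data and an unbounded set of final times $n_2$ for which Assumptions 2.1 and 2.4 hold with the constants of Theorem 4.1 and the following is true. For all $L\ge1$ and $N\ge L+\max\{K_0,4\}$, with $C$ and $K_0$ from Theorem 3.3,*

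$$\tfrac14\tau^{-p/(4-2p)}\le\sup_{n_2}\mathcal E(N,L)\le C\tau^{-p/(4-2p)}.$$

*Proof.* Enumerate the pairs $(N,L)$ with $N-L\ge4$. For each pair, take the block of data at times $0,\dots,2K$ from Theorem 4.1. Place the blocks one after another, translating each so that its time $0$ has the form $n_1+iL+L-1$ with $i\ge0$. Fill the gaps with $A_k=0$, $G_k=I$, $d_k=0$, and $f_k=(1,1)$. Use the ends of the blocks as final times.

The matrix $A_k$ vanishes at both ends of every block. Hence the full problem and all horizon problems split there, and the proof of Theorem 4.1 applies to each block once $n_2$ is large enough. The upper bound is Theorem 3.3. ∎

On these fixed data, lag one has error of order $N^{-p^2/(8-4p)}$, while lag $\lfloor N/2\rfloor$ has error of order $N^{-p/(4-2p)}$. The better order is attained exactly when both $L$ and $N-L$ are proportional to $N$. For $p=1$, accuracy $\varepsilon$ requires a horizon of order $\varepsilon^{-4}$ with lag one and only $\varepsilon^{-2}$ with lag $\lfloor N/2\rfloor$.

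### 4.2. The production model.

The example in [16, Section 4] has scalar dynamics $x_{k+1}=x_k+u_k$, a strictly convex quadratic tracking cost, a capacity constraint $0\le x_k\le X$, and a ramp constraint $|u_k|\le U$, where $X,U>0$. The rank condition of Definition 2.6 fails whenever both constraints are active in the same step, since $H_k$ then has two rows and one column.

Suppose only that the demand is bounded. Any state within $U$ of $[0,X]$ can be steered to any point of $[0,X]$ in $1+\lceil X/U\rceil$ admissible steps. Proposition 2.5(a) and Theorem 3.3 therefore give, for every lag and large $K$,

$$\mathcal E(N,L)\le C\big(K^{-1/2}+(KL)^{-1/4}\big).$$

Suppose in addition that $|u_k^*|\le U-\delta$ at least once in every $t$ steps. At such a step, the control $u_k^*-e$ takes $x_k^*+e$ to $x^*_{k+1}$ whenever $|e|\le\delta$. It changes only the slacks of the ramp constraints, whose multipliers are zero. Proposition 2.5(b) then gives $p=2$, and convergence is exponential for every lag, whatever constraints are active at the other steps.

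## 5. Conclusions.

With bounded adjoints, the growth order $p$ of the cost-to-go at the optimal trajectory controls the error of lag $L$ RHC once $N-L$ is large. For $p=2$, every lag gives exponential convergence. For $1\le p<2$, the worst-case error has exact order $\tau^{-p/(4-2p)}$, and a bounded lag is strictly worse than a lag of half the horizon. This answers the nervousness question of [16] in both regimes. Under the hypotheses of that paper a small lag preserves the exponential bound, while under the weaker growth condition with $p<2$ it can lower the order of convergence.

We have not optimized the exponential rate $\rho$. The lower bound uses time-varying matrices and two states, and we do not know whether the same orders occur for scalar or time-invariant systems. All results assume an exact model. With disturbances, the benefit of a long lag would have to be weighed against delayed feedback.

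## Appendix A. Proofs of results in Sections 2 and 3.

### A.1. Proof of Corollary 2.8.

The point $(x^*,u^*,\mu^*)$ solves the equality-constrained problem of the active set. Lemma 2.7 therefore bounds $x_k^*$ and $\mu_k^*$, and hence $g_k$.

Let $\mathcal G=\{k:n_1\le k<n_2-t_c\}$ and $t=t_c+1$. For $k\in\mathcal G$, solve the same equality-constrained problem on $[k,n_2]$ from $x_k^*+e$. By Lemma 2.7, its state and control deviations at time $j$ are at most $Z\rho_0^{j-k}\|e\|$. The active constraints stay active. The others stay satisfied if $\|e\|\le\delta$, where $\delta$ depends only on the slack bound, the data bound, and $Z$. Proposition 2.5(b) now applies. ∎

### A.2. Proof of Theorem 3.4.

Take $K_0>t_c$, and write $e_k=\widetilde x_k-x_k^*$. As in A.1, $g_k$ is bounded.

*Estimate on one horizon.* At the second endpoint of the segment, the horizon problem is solved by the restriction of $(x^*,u^*,\mu^*)$. The primal-dual solution is unique all along the segment. Indeed, each $H_k$ has full row rank, so (2.1) determines the multipliers and costates backward from $\mu_b$.

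For a fixed regular index set, the equality-constrained solution is affine in the segment parameter. It satisfies the optimality conditions of the inequality-constrained problem on a closed, possibly empty, interval of that parameter. Finitely many such intervals cover the segment. The solution is thus continuous and piecewise affine, with slopes bounded by Lemma 2.7.

Let $(y^i,w^i,\pi^i)$ be the deviations on horizon $i$. Integrating along the segment as in [16], and enlarging $Z$, gives

$$\|y_k^i\|,\ \|w_k^i\|,\ \|\pi_k^i\|\le Z\big(\rho_0^{k-a_i}\|e_{a_i}\|+\rho_0^{b_i-k}\big),\tag{A.1}$$

with $k>a_i$ in the case of $\pi_k^i$. On the last horizon the second term is absent, because $g_{n_2}=0$. It therefore suffices to show that $\bar e:=\max_i\|e_{a_i}\|$ is at most $C\rho_0^K$.

*Large lags.* Fix $L_0$ with $Z\rho_0^{L_0}\le\frac12$. If $L\ge L_0$, then (A.1) at $k=a_{i+1}$, together with $e_{a_0}=0$, gives $\bar e\le\bar e/2+Z\rho_0^{K-1}$, as required.

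*Small lags.* Let $L<L_0$. Fix an integer $J>L_0^2$ with $2ZL_0\rho_0^J\le\sqrt\alpha/4$, and take $K_0>J$. Horizons $i$ and $i+1$ both contain $[a_{i+1},j]$, where $j=a_{i+1}+J$, and their solutions have the same state at $a_{i+1}$.

Apply (2.4) to each solution with the other as comparison point, add the two inequalities, and sum over $k$. This gives

$$\alpha\sum_{k=a_{i+1}}^{j-1}\|y_k^{i+1}-y_k^i\|^2\le(\pi_j^i-\pi_j^{i+1})^T(y_j^{i+1}-y_j^i)\le4\xi^2,$$

where $\xi=Z(\rho_0^J\bar e+\rho_0^{K-1-J})$ and the last inequality uses (A.1). Hence

$$\|y_k^{i+1}-y_k^i\|\le2\xi/\sqrt\alpha,\qquad a_{i+1}\le k<a_{i+1}+J.\tag{A.2}$$

Given $i$, put $i'=\max\{0,i-L_0\}$, so that $a_i-a_{i'}<J$. Either $e_{a_{i'}}=0$ or $a_i-a_{i'}\ge L_0$. In both cases, (A.1) gives

$$\|y^{i'}_{a_i}\|\le\bar e/2+Z\rho_0^{K-1-J}.$$

Now $e_{a_i}=y^i_{a_i}$, and at most $L_0$ applications of (A.2) connect $y^{i'}_{a_i}$ to $y^i_{a_i}$. Taking the maximum over $i$,

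$$\bar e\le\frac{\bar e}2+\frac{\bar e}4+Z\Big(1+\frac{2L_0}{\sqrt\alpha}\Big)\rho_0^{K-1-J}.$$

Since $J$ and $L_0$ are fixed, $\bar e\le C\rho_0^K$. ∎
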